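# On the intrinsic complexity of behaviourally correct learning with anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract**

For explanatory learning of recursive functions with a bounded number of anomalies, the complete classes are characterized by their topological and algorithmic structure. In particular, a complete class needs neither anomalies nor more than two function values. We show that behaviourally correct learning with $a\geqslant 1$ anomalies is different. Every complete class needs all $a$ anomalies, and it contains combinatorial cubes of every finite dimension with infinite sides. The hardest class with $b$ anomalies and $k$ values is reducible to the hardest class with $c$ anomalies and $k'$ values iff either $b\leqslant c$ and $k\leqslant k'$, or $2b\leqslant c$. Over each finite alphabet, completeness still has an effective topological characterization. Over the natural numbers it has none: a recursive isometry of Baire space carries a complete class onto a learnable class which is not complete.

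## 1. Introduction

In inductive inference a machine reads the values of a recursive function one by one and conjectures programs for it. In explanatory learning, $EX$, the conjectures have to converge to a single correct program [6]. In behaviourally correct learning, $BC$, they may change forever, provided that almost all of them are correct [1,3]. Allowing a program to fail on at most $a$ arguments, or on finitely many, gives the types $EX^a$, $BC^a$, $EX^*$ and $BC^*$ of Case and Smith [3].

Intrinsic complexity, due to Freivalds, Kinber and Smith [5], compares learning problems by means of reductions. Jain, Kinber, Papazian, Smith and Wiehagen [10] proved that a class in $EX^a$ is complete iff it has a recursively enumerable dense subclass. For $EX^*$, the members of that subclass must in addition have pairwise infinite distance. Thus the periodic 0–1-valued functions are complete for all these types at once, although they take two values only and can be learned without any anomaly.

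This suggests a question. *Does a hardest class ever need the anomalies and the function values that are available to it? More generally, is completeness always determined by topological and algorithmic structure?*

We answer both parts for $BC^a$, $1\leqslant a<\infty$. For $b\leqslant a$ and $2\leqslant k\leqslant\infty$, let $C^b_k$ be a hardest class among the $BC^b$-learnable classes of functions with values less than $k$.

- Every $BC^a$-complete class lies outside $BC^{a-1}$ and contains cubes of every finite dimension with infinite sides. Hence no class of predicates is complete, and neither is the standard self-describing class for $BC^a$ (Theorem 5.1 and Corollary 5.1).
- $C^b_k$ is reducible to $C^c_{k'}$ iff $2b\leqslant c$, or $b\leqslant c$ and $k\leqslant k'$ (Theorem 5.2). Informally, saving a single value costs a doubling of the anomalies, and the same price pays for saving all values but two.
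- For finite $k$, the class $C^b_k$ is reducible to $V\in BC^a$ iff some recursive operator maps it injectively into $V$ (Theorem 4.1).
- For $k=\infty$ this fails. A recursive isometry of Baire space changes each member of $C^a_\infty$ at finitely many arguments only, preserves $BC^a$-learnability of this class, and destroys its completeness (Theorem 6.1).

The closest earlier work is [10]. Complete classes have also been studied for language learning [11], uniform learning [13] and partial learning [9]; see [8] for a survey and [2] for an alternative family of reducibilities. We are not aware of an earlier result in which the number of function values affects intrinsic complexity. Our diagonalizations develop the idea used in [3] to separate the types $BC^a$, namely to alter a few values after a hypothesis has committed itself to them.

Section 2 fixes the notation, and Section 3 provides complete classes and the positive half of the trade-off. Section 4 treats finite alphabets. Section 5 compares anomalies with values, and Section 6 compares completeness with topological structure.

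## 2. Preliminary definitions and notation

Let $R$ be the class of total recursive functions and $\varphi$ an acceptable programming system. For $2\leqslant k\leqslant\infty$, let $A_k=\{y\in\mathbb N\mid y<k\}$, and let $R_k$ consist of the members of $R$ with values in $A_k$. Finite strings, also called words or nodes, are regarded as partial functions. We write $f[n]$ for $(f(0),\dots,f(n-1))$, and $\sqsubseteq$ ($\sqsubset$) for "is a (proper) initial segment of". A node *lies on* $f$ iff it is an initial segment of $f$.

Let $dist(\eta,f)$ be the number of arguments in the domain of $f$ at which $\eta$ is undefined or differs from $f$. A *conflict* of two partial functions is an argument at which both are defined and differ. The number of conflicts is denoted by $con(\eta,\eta')$. Two words are *adjacent* iff they have the same length and distance 1. The word $w[i\to y]$ results from $w$ by putting $y$ at coordinate $i$.

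A map $G$ on functions, or on words of a fixed length, is *$d$-injective* iff $G(v)=G(w)$ implies $dist(v,w)\leqslant d$. A map on words is *non-expanding* iff adjacent words have images of distance at most 1.

An inductive inference machine (IIM) is a recursive map from strings to programs. A sequence $(p_n)$ is *$BC^a$-admissible* for $f$ iff $dist(\varphi_{p_n},f)\leqslant a$ for almost all $n$. The class $BC^a(\mathtt M)$ consists of those $f\in R$ for which $(\mathtt M(f[n]))_{n}$ is $BC^a$-admissible. A class belongs to $BC^a$ iff it is contained in some $BC^a(\mathtt M)$. Let $BC^a[k]$ be the collection of subclasses of $R_k$ belonging to $BC^a$.

As only total inputs and outputs matter, we represent a recursive operator by a recursive $\sqsubseteq$-monotone map $\Theta$ on strings, with $\Theta(f)=\bigcup_n\Theta(f[n])$. There is an effective list $\Theta_0,\Theta_1,\dots$ of such maps which represents all recursive operators.

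**Definition 2.1** [5,10]. Let $U,V\in BC^a$. Then $U\leqslant_a V$ iff there are recursive operators $\Theta$ and $\Xi$ such that, for each $f\in U$, we have $\Theta(f)\in V$ and $\Xi$ turns every $BC^a$-admissible sequence for $\Theta(f)$ into one for $f$.

This relation is transitive, and $<_a$ denotes its strict part. For $b\leqslant a$, a class $V\in BC^a$ is *$BC^a$-hard for* $BC^b[k]$ iff $U\leqslant_aV$ for all $U\in BC^b[k]$. It is *$BC^a$-complete for* $BC^b[k]$ iff moreover $V\in BC^b[k]$. If $b=a$ and $k=\infty$, we just say *$BC^a$-complete*.

The following observation slightly extends one in the proof of Theorem 4.2 of [10].

**Lemma 2.1.** *Let $\Theta,\Xi$ witness $U\leqslant_aV$, and let $f,g\in U$. If $dist(\Theta(f),\Theta(g))\leqslant 2a$, then $dist(f,g)\leqslant 2a$.*

**Proof.** Some recursive function is within distance $a$ of both images. A constant sequence of programs for it is admissible for both. Hence $\Xi$ produces a program within distance $a$ of both $f$ and $g$. □

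We also need the fact that a $d$-injective map rarely identifies nearby words.

**Lemma 2.2.** *Let $k$ be finite, let $G,H$ be maps on $A_k^L$, and let $G$ be $d$-injective. Let $(v,w)$ be uniformly distributed over the ordered pairs of distance $\delta$, where $1\leqslant\delta\leqslant L$. Then $G(v)=H(w)$ has probability at most $\delta(2d+\delta)/L$.*

**Proof.** Choose a word $o_h$ in each non-empty set $G^{-1}(h)$. Let $X(v)$ be the set of coordinates at which $v$ differs from $o_{G(v)}$; it has at most $d$ elements. Let $Y(w)$ be the set of coordinates at which $w$ differs from $o_{H(w)}$, provided that this word exists and the set has at most $d+\delta$ elements. Otherwise let $Y(w)=\emptyset$.

If $G(v)=H(w)$, the proviso holds, and each coordinate at which $v$ and $w$ differ is in $X(v)\cup Y(w)$. Given $v$, these coordinates form a uniformly distributed $\delta$-set, which meets $X(v)$ with probability at most $\delta d/L$. Likewise, given $w$, they meet $Y(w)$ with probability at most $\delta(d+\delta)/L$. □

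## 3. Examples of complete classes

We use a version of the cylinder construction of [5]. On a string $\tau$ extending $1^i0$, let $\mathtt M^*$ output a program which first computes $\varphi_i(\tau)$ and then runs the resulting program. On strings having no initial segment of the form $1^i0$, let it output a program for the empty function. Define
$$C^b_k=R_k\cap BC^b(\mathtt M^*).$$

**Theorem 3.1.** *For $b\leqslant a$, the class $C^b_k$ is $BC^a$-complete for $BC^b[k]$, by reductions with injective $\Theta$.*

**Proof.** Let $U\subseteq R_k\cap BC^b(\mathtt M)$. Let $i$ be an index of an IIM which, on any $1^j0\tau$, outputs a program for $1^j0$ followed by $\varphi_{\mathtt M(\tau)}$. Put $\Theta(f)=1^i0f$, and let $\Xi$ shift every program by $i+1$ arguments. □

The Recursion Theorem [12] immediately gives the following.

**Lemma 3.1.** *For every uniformly recursive sequence $(\mathtt M_i)$ of IIMs, there is an $i$ such that $\mathtt M^*$ and $\mathtt M_i$ output equivalent programs on all extensions of $1^i0$.*

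Next we replace functions by their graphs. One wrong value causes two anomalies in the graph, but one undefined value may cause infinitely many. Therefore we first remove undefined values. Counting the errors already detected in earlier hypotheses is an idea from Daley's work on teams [4].

**Lemma 3.2.** *Every $U\in BC^b$ is $BC^b$-learned by an IIM which, on each $f\in U$, almost always outputs programs for total functions.*

**Proof.** Let $\mathtt M$ learn $U$, and write $\eta_j=\varphi_{\mathtt M(f[j])}$. On input $f[n]$ and for $j\leqslant n$, let $d_j$ be the number of conflicts of $\eta_j$ with $f[n]$ which are found when each computation is allowed $n$ steps. Output a program for the following extension $\psi$ of $f[n]$.

"Suppose that $x\geqslant n$ and that $\psi$ is defined below $x$. Search for $j\leqslant n$ such that $d_j\leqslant b$, $\eta_j$ is defined on $[n,x]$, and $\eta_j$ differs from $\psi$ on at most $d_j$ arguments in $[n,x)$. Set $\psi(x)=\eta_j(x)$."

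Let $f\in U$, $e_j=con(\eta_j,f)$ and $e=\limsup_j e_j\leqslant b$. Fix $j^*$ with $e_{j^*}=e$ and $dist(\eta_{j^*},f)\leqslant b$. Only finitely many $j$ have $e_j>e$. Hence, for all large $n$:

1. $j^*\leqslant n$, $d_{j^*}=e$, and $\eta_{j^*}$ equals $f$ on $[n,\infty)$;
2. if $e_j>e$, then either $d_j>b$ or $\eta_j$ has no conflict with $f$ in $[n,\infty)$.

For such $n$, suppose inductively that $\psi$ is defined below $x$ and has at most $e$ errors there. Then $j^*$ qualifies, so the search finds some $j$. If $\eta_j(x)=f(x)$, no error is added. Otherwise $e_j\leqslant e$ by 2, so $\eta_j$ has at most $e-d_j$ errors in $[n,x]$. As $\psi$ differs from $\eta_j$ at most $d_j$ times there, $\psi$ has at most $e$ errors up to $x$. Thus $\psi$ is total and $dist(\psi,f)\leqslant b$. □

Let $Gr(f)(\langle x,y\rangle)=1$ if $f(x)=y$, and $Gr(f)(\langle x,y\rangle)=0$ otherwise.

**Theorem 3.2.** *If $U\in BC^b$, then $Gr(U)\in BC^{2b}[2]$, and $U\leqslant_a Gr(U)$ for all $a\geqslant 2b$.*

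**Proof.** Growing segments of $Gr(f)$ reveal growing segments of $f$. Feed these to the machine of Lemma 3.2 and replace each hypothesis by a program for its graph. Almost all resulting programs have at most $2b$ anomalies.

For the reduction, let $\Xi$ replace $p$ by a program which, on $x$, dovetails a search for $y$ with $\varphi_p(\langle x,y\rangle)=1$. Each anomaly of $p$ affects at most one $x$. □

Taking $a=b=0$, we see that there is a $BC$-complete class of predicates. The same coding shows that $R_2$ is complete for $BC^*$, since $R\in BC^*$ by a theorem of Harrington (see [3]).

## 4. Characterization of complete classes over finite alphabets

Over a finite alphabet, hardness depends only on the presence of an injective image of $C^b_k$. No assumption on the translation of hypotheses is needed.

**Theorem 4.1.** *Let $1\leqslant b\leqslant a$, let $k$ be finite, and let $V\in BC^a$. The following are equivalent.*

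1. *$V$ is $BC^a$-hard for $BC^b[k]$.*
2. *Some recursive operator maps $C^b_k$ injectively into $V$.*
3. *For some $d\in\mathbb N$, some recursive operator maps $C^b_k$ $d$-injectively into $V$.*

**Proof.** Condition 3 follows from 1 by Lemma 2.1, and trivially from 2. So let $\Theta$ and $d$ be as in 3, and let $U\subseteq R_k\cap BC^b(\mathtt M)$. We reduce $U$ to $V$ by an injective operator. This proves both 1 and 2.

For each $i$ we construct templates $\tau_0\sqsubset\tau_1\sqsubset\cdots$ and numbers $n_0<n_1<\cdots$, beginning with $\tau_0=1^i0$ and $n_0=0$. The template $\tau_j$ consists of letters from $A_k$ and one occurrence of each of the variables $X_0,\dots,X_{j-1}$. Substituting $u\in A_k^j$ for the variables gives $\tau_j(u)$.

*Step $j$.* Let $L_j=(2d+1)k^{2j+2}+1$. Search for numbers $t$ and $n>n_j$ and for a word $\lambda$ of length $L_j$, consisting of letters and one occurrence of $X_j$, with the following property. For all $u,u'\in A_k^j$ and all distinct $y,y'\in A_k$, the strings
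$$\Theta(\tau_j(u)\lambda(y)0^t)\quad\text{and}\quad\Theta(\tau_j(u')\lambda(y')0^t)$$
have length at least $n$ and differ somewhere in $[n_j,n)$. Increase $t$ so that it exceeds the time used so far. Set $\tau_{j+1}=\tau_j\lambda0^t$ and $n_{j+1}=n$.

If all steps terminate, let $D(f)=\bigcup_j\tau_j(f[j])$.

On input $\tau$, the machine $\mathtt M_i$ outputs a program which agrees with $\tau$ below $|\tau|$. On $x\geqslant|\tau|$, this program simulates the construction until one of the following occurs.

- At a time greater than $x$, the construction is in a step $j$ with $|\tau_j|+L_j\leqslant|\tau|$. Then output 0.
- A template of length greater than $x$ is completed. If it has a letter at position $x$, output that letter. If it has $X_m$ there, output $\varphi_{\mathtt M(u)}(m)$, where $u$ lists the entries of $\tau$ at the positions of variables.

Fix $i$ by Lemma 3.1.

**Claim A.** Every step terminates.

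**Proof of Claim A.** Suppose that step $j$ does not. By the first clause, $\mathtt M_i$ then learns every function $\tau_j(u)w0^\infty$, $w\in A_k^{L_j}$, without anomalies. So these functions are in $C^b_k$. Let $G_u(w)$ be the restriction of $\Theta(\tau_j(u)w0^\infty)$ to $[n_j,\infty)$. The values below $n_j$ depend on $u$ only, so $G_u$ is $d$-injective.

By Lemma 2.2, the proportion of ordered adjacent pairs $(v,w)$ with $G_u(v)=G_{u'}(w)$ for some $u,u'$ is at most $k^{2j}(2d+1)/L_j<k^{-2}$. The words $\lambda$ partition the ordered adjacent pairs into groups $\{(\lambda(y),\lambda(y'))\mid y\neq y'\}$ of size $k(k-1)$. Hence some group contains no such pair. The corresponding $\lambda$ qualifies for suitable $n$ and $t$, a contradiction. □

**Claim B.** $D(U)\subseteq C^b_k$.

**Proof of Claim B.** Let $f\in U$ and $\tau\sqsubset D(f)$. By the choice of $t$, every value given by the first clause is correct. The second clause causes at most $dist(\varphi_{\mathtt M(u)},f)$ anomalies, where $u\sqsubset f$ and $|u|$ tends to infinity with $|\tau|$. □

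Thus $\Theta\circ D$ maps $U$ into $V$. By construction, the block of $\Theta(D(f))$ on $[n_j,n_{j+1})$ alone determines $f(j)$, by a finite table computable from $j$. So $\Theta\circ D$ is injective. Let $\Xi$ replace each program by one which decodes its blocks separately. Each anomaly spoils at most one block, and therefore $U\leqslant_aV$. □

## 5. Number of anomalies versus number of values

The lower bounds rest on one idea. If an operator can repeatedly be made to turn one changed value into several, then a few anomalies in the source force many anomalies in the image. As we need this twice, we first describe the common form of the constructions.

For a word $w$, let $\widehat w=1^{|w|}0w$. This code is prefix-free. Fix a recursive sequence of finite sets $F_j\subseteq\{0,\dots,j-1\}$ such that $F_j=\emptyset$ for odd $j$, and every finite set equals $F_j$ for infinitely many even $j$. Time is counted so that all numbers and all lengths of strings handled up to time $t$ are less than $t$.

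**Definition 5.1.** A *run* with parameters $b\geqslant1$ and $k$ is an effective process which starts from a word $\sigma_0$ over $A_k$ and has the following form.

*Stage $s$.* Execute rounds $0,1,2,\dots$.

*Round $j$.* The earlier rounds of this stage have produced $\gamma_0,\gamma_0',\dots,\gamma_{j-1},\gamma'_{j-1}$. Let $\beta_j=\sigma_s\gamma_0\cdots\gamma_{j-1}$. Let $\beta_j^F$ result from $\beta_j$ by using $\gamma'_m$ in place of $\gamma_m$ for all $m\in F$. The *context* of the round is $\rho=\beta_j^{F_j}$.

Carry out some search. If it terminates, at time $t$ say, it delivers words $w,w'$ over $A_k$ which are equal or adjacent. Set $\gamma_j=\widehat w0^t$ and $\gamma'_j=\widehat{w'}0^t$. Then either go to round $j+1$, or end the stage by setting $\sigma_{s+1}=\beta_{j+1}^F$ for some $F$, where $card\,F\leqslant b$ is required if $s>0$.

A run has one of three outcomes, and we say that it *produces* the functions listed.

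1. A search with context $\rho$ never terminates: all $\rho\widehat w0^\infty$ with $w\in A_k^*$.
2. Some stage has infinitely many rounds: the union $g$ of the $\beta_j$ of this stage.
3. There are infinitely many stages: $f=\bigcup_s\sigma_s$.

**Lemma 5.1.** *Let a uniformly effective sequence of runs with parameters $b,k$ be given, the $i$th of which starts from $1^i0$. Then, for some $i$, all functions produced by the $i$th run belong to $C^b_k$.*

**Proof.** All produced functions lie in $R_k$ and extend $1^i0$. By Lemma 3.1 it suffices to define, uniformly in $i$, a machine $\mathtt M_i$ which $BC^b$-learns them. The program $\mathtt M_i(\tau)$ agrees with $\tau$ below $|\tau|$. On $x\geqslant|\tau|$, it simulates the $i$th run until one of the following occurs.

(a) At a time greater than $x$, the run is searching with a context $\rho$ such that $\tau=\rho\widehat u0^m$ for some $u,m$. Output 0.

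(b) A string $\beta_j$ of length greater than $x$ is defined in a stage $s$ with $|\sigma_s|<|\tau|$. Output $\beta_j(x)$.

(c) A string $\sigma_s$ of length greater than $x$ is defined. Output $\sigma_s(x)$.

In outcome 1, for $\tau=\rho\widehat w0^m$, only (a) can occur, and it does occur. Hence the program computes $\tau0^\infty$.

In the other outcomes, let $h$ be the function produced and let $\tau\sqsubset h$. Suppose that (a) occurs in some round. From position $|\rho|$ on, $h$ continues with $\widehat w0^t$ or $\widehat{w'}0^t$, where $w,w'$ are delivered by that round and $t>x$. The code is prefix-free, so $u$ is the corresponding word and $h(x)=0$. Thus (a) never gives a wrong value. Neither does (c).

In outcome 2, let $\tau$ be longer than the last $\sigma_s$. Then the program is total, and (b) occurs in the last stage only, where it gives correct values.

In outcome 3, the program is total by (c). If $|\sigma_s|<|\tau|\leqslant|\sigma_{s+1}|$, then (b) can occur in stage $s$ only. For $s>0$, the last $\beta_j$ of this stage differs from $\sigma_{s+1}$ at most $b$ times. So the program has at most $b$ anomalies. □

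A string $\alpha$ is an *$(\mathtt M,c,m)$-refutation* iff $con(\varphi_{\mathtt M(\alpha[n])},\alpha)>c$ for some $n$ with $m\leqslant n\leqslant|\alpha|$. This property is r.e. It is preserved by extending $\alpha$ and by decreasing $m$. A function on which such refutations lie for all $m$ is not in $BC^c(\mathtt M)$.

Let $E$ be a recursive operator. The *weight* of round $j$ with respect to $E$ is $con(E(\rho\gamma_j),E(\rho\gamma'_j))$. The procedure $Test(E,\mathtt M,c,m,q)$, applied after round $j$, examines all $F\subseteq\{0,\dots,j\}$ with $card\,F\leqslant q$. If some $E(\beta^F_{j+1})$ is seen to be an $(\mathtt M,c,m)$-refutation when each computation is allowed $j$ steps, the procedure ends the stage with this $F$.

**Lemma 5.2.** *Suppose that a stage has infinitely many rounds, although $Test(E,\mathtt M,c,m,q)$, $q\geqslant1$, is applied after each of them. Suppose that infinitely many rounds with $F_j=\emptyset$ have weight at least $r_0$, and that for every finite $F$ infinitely many rounds with $F_j=F$ have weight at least $r$. If $r_0+(q-1)r>c$, then $E(g)\notin BC^c(\mathtt M)$.*

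**Proof.** Assume the contrary. Choose $n\geqslant m$ such that $\eta=\varphi_{\mathtt M(E(g)[n])}$ has finite distance from $E(g)$. Choose $j_0$ such that $|E(\beta_{j_0})|\geqslant n$ and $\eta$ equals $E(g)$ from position $|E(\beta_{j_0})|$ on. For finite $F\subseteq[j_0,\infty)$, let $g^F$ result from $g$ by using $\gamma'_j$ for $j\in F$, and let $\kappa(F)=con(E(g^F),E(g))$.

If $\kappa(F)$ is finite, take a round $j\geqslant j_0$ with $F_j=F$ which is so late that all these conflicts occur within $E(\beta_j^F)$. Beyond this string, $E(\beta_j^F\gamma_j)$ agrees with $E(g)$. So each of its conflicts with $E(\beta^F_j\gamma'_j)$ is a new conflict of the latter with $E(g)$. Consequently, $\kappa(F\cup\{j\})$ is at least $\kappa(F)$ plus the weight of the round.

Starting from $\emptyset$, we obtain a set $F$ with $card\,F\leqslant q$ and $\kappa(F)>c$. Since $E(g^F)$ extends $E(\beta_{j_0})$, it extends $E(g)[n]$, and its conflicts with $E(g)$ are conflicts with $\eta$. Hence the test eventually ends the stage, a contradiction. □

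**Lemma 5.3.** *Let $b\geqslant1$, and let the recursive operator $\Theta$ map $C^b_k$ into a class from $BC^c$. Then there is a string $\rho$ such that all functions $f_w=\rho\widehat w0^\infty$, $w\in A_k^*$, lie in $C^b_k$, and*
$$dist(\Theta(f_w),\Theta(f_{w'}))\leqslant\lfloor c/b\rfloor\quad\text{for all adjacent } w,w'.$$

**Proof.** Let $\mathtt M$ $BC^c$-learn the image, and let $r=\lfloor c/b\rfloor+1$, so that $br>c$. Define a run from $1^i0$ as follows. With context $\rho$, search for adjacent $w,w'$ with
$$con(\Theta(\rho\widehat w0^\infty),\Theta(\rho\widehat{w'}0^\infty))\geqslant r,$$
and deliver them. By the convention on time, the round has weight at least $r$. After each round of stage $s$, apply $Test(\Theta,\mathtt M,c,s,b)$.

Choose $i$ by Lemma 5.1. In outcome 3, refutations for every $s$ lie on $\Theta(f)$, although $f\in C_k^b$. Outcome 2 is excluded by Lemma 5.2. Hence outcome 1 holds, and its context is as required. □

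We now determine the shape of non-expanding maps. For a binary word $u$ and a set $I$ of coordinates, let $Q_k(u,I)$ be the set of words over $A_k$ of the same length which agree with $u$ outside $I$. Call $(u,I)$ a *frame* for $G$ iff there are distinct positions $z_i$, $i\in I$, with the following property: whenever $v,w\in Q_2(u,I)$ differ exactly at $i$, their images differ exactly at $z_i$. The images may be functions or strings of a fixed length. The argument about squares below is standard in the theory of product graphs, see [7].

**Lemma 5.4.**

1. *For all $d,n\geqslant1$ there is an $L$ with the following property. If $G$ is non-expanding on $A_2^L$, and $dist(G(v),G(w))\leqslant1$ implies $dist(v,w)\leqslant d$, then $G$ has a frame with $card\,I=n$.*
2. *Let $G$ be non-expanding and $d$-injective on $A_k^L$, with frame $(u,I)$. Then there are maps $\chi_i:A_k\to\mathbb N$ such that, for all $w\in Q_k(u,I)$, we have $G(w)(z_i)=\chi_i(w(i))$ for $i\in I$, and $G(w)$ equals $G(u)$ elsewhere. At most $d$ of the $\chi_i$ are not injective.*

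**Proof.** *Part 1.* Let $m=dn$ and $L>4^m m(2d+m)$. Choose a word $u$ and a sequence of $m$ distinct coordinates at random. Flipping two given distinct subsequences of these coordinates in $u$ yields a uniformly distributed pair of some distance $\delta\leqslant m$. By Lemma 2.2 and the union bound, $G$ is injective on some $Q_2(u,J)$ with $card\,J=m$.

Consider the four distinct images $p_0,p_1,p_2,p_3$ of a square in this set, in cyclic order. Each side changes exactly one position. If $p_0p_1$ and $p_1p_2$ change different positions, then $p_0$ and $p_2$ have just two common neighbours. So $p_3$ results from making these changes in the opposite order. If they change the same position, then $p_0$ and $p_2$ differ only there, and every common neighbour agrees with them elsewhere.

In both cases opposite sides change the same position. Hence the position changed by flipping $i\in J$ depends on $i$ only. At most $d$ coordinates share a position, since flipping all of them moves the image by at most 1. So $n$ coordinates with distinct positions can be selected.

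*Part 2.* For $i\in I$ and $w\in Q_k(u,I)$, we prove:

(i) $G(w[i\to0])$ and $G(w[i\to1])$ differ at $z_i$;

(ii) all $G(w[i\to y])$, $y\in A_k$, agree outside $z_i$.

Statement (i) implies (ii). Indeed, the two images in (i) differ at $z_i$ only, and anything within distance 1 of both agrees with them outside $z_i$.

We use induction on the number of coordinates other than $i$ at which $w$ exceeds 1, simultaneously for all $i$. If there is none, (i) holds by the definition of a frame. Otherwise let $j$ be one. For $y\in\{0,1\}$, the induction hypothesis (ii) for $j$ and $w[i\to y]$ shows that $G(w[i\to y])$ and $G(w[i\to y][j\to0])$ agree at $z_i$. Hence (i) for $w[j\to0]$ gives (i) for $w$.

The maps $\chi_i$ exist by (ii). If $d+1$ of them were not injective, two words of distance $d+1$ would have the same image. □

An *$n$-dimensional cube with side $k$* is given by a function $h$, distinct positions $z_1,\dots,z_n$ and sets $Y_1,\dots,Y_n\subseteq\mathbb N$ of cardinality $k$. It consists of all functions which take a value from $Y_i$ at each $z_i$ and agree with $h$ elsewhere.

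**Theorem 5.1.** *Let $b,c\leqslant a$ and $c<2b$. If $V\in BC^c$ and $C^b_k\leqslant_aV$, then $V$ contains cubes with side $k$ of every finite dimension. In particular, for $a\geqslant1$, every $BC^a$-complete class contains cubes with infinite sides of every finite dimension.*

**Proof.** Apply Lemma 5.3 to the reducing operator $\Theta$, and put $G(w)=\Theta(f_w)$. Then $G$ is non-expanding on each $A_k^L$. By Lemma 2.1, the other hypotheses of Lemma 5.4 hold with $d=2a$. Take a frame with $n+2a$ coordinates. At least $n$ of the $\chi_i$ are injective, and varying $n$ such coordinates gives the cube. □

Let $S^a=\{f\in R\mid dist(\varphi_{f(x)},f)\leqslant a\text{ for almost all }x\}$ be the standard self-describing class in $BC^a$, see [3]. Call a class *finitely branching* iff each non-empty string is continued in the class by only finitely many next values. The bounded classes of [10], and in particular all classes of predicates, are finitely branching.

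**Corollary 5.1.** *Let $a\geqslant1$. A $BC^a$-complete class does not belong to $BC^{a-1}$ and is not finitely branching. The class $S^a$ is not $BC^a$-complete.*

**Proof.** Suppose that $C^a_\infty\leqslant_aV\in BC^{a-1}$. By Lemma 5.3, $\Theta(f_w)$ then depends on $|w|$ only, contrary to Lemma 2.1.

A finitely branching class contains no two-dimensional cube with infinite sides.

Two members of $S^a$ of finite distance share a value which is a program for both, up to $a$ anomalies. So their distance is at most $2a$, and $S^a$ contains no cube of dimension $2a+1$. □

Hence, among the types $EX^a$ and $BC^a$ with $a\in\mathbb N\cup\{*\}$, exactly $BC^1,BC^2,\dots$ lack a complete class of predicates. The next result gives the exact rate at which anomalies and values can be exchanged.

**Theorem 5.2.** *Let $b,c\leqslant a$ and $2\leqslant k,k'\leqslant\infty$. The following are equivalent.*

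1. *$C^b_k\leqslant_aC^c_{k'}$.*
2. *Some recursive operator maps $C^b_k$ injectively into $C^c_{k'}$.*
3. *Either $2b\leqslant c$, or both $b\leqslant c$ and $k\leqslant k'$.*

**Proof.** Sufficiency of 3: If $b\leqslant c$ and $k\leqslant k'$, then $C^b_k\subseteq C^c_{k'}$. If $2b\leqslant c$, compose the injective reductions of Theorems 3.2 and 3.1.

Necessity of 3: Each of 1 and 2 provides a $2a$-injective operator $\Theta$ from $C^b_k$ into $C^c_{k'}$. Suppose that $c<2b$, and put $G(w)=\Theta(f_w)$ with $f_w$ from Lemma 5.3. If $c<b$, then $G$ is constant on each $A_k^L$, which is impossible for $L>2a$. So $b\leqslant c$, and $G$ is non-expanding.

Assume that $k'<k$. By Lemma 2.2, for large $L$ the map $G$ identifies a proportion less than $(k'+1)^{-2}$ of the ordered adjacent pairs in $A_{k'+1}^L$. Hence $G$ is injective on some line $\{w[i\to y]\mid y\leqslant k'\}$. The $k'+1$ images have pairwise distance 1, so they all differ at one and the same position. This requires $k'+1$ values, a contradiction. □

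## 6. Completeness versus topological structure

A *tree automorphism* is given by a permutation $\pi_\nu$ of $\mathbb N$ for each node $\nu$. It fixes the empty string and satisfies $\Gamma(\nu y)=\Gamma(\nu)\pi_\nu(y)$. It induces an isometry of Baire space $\mathbb N^{\mathbb N}$, with its usual metric, onto itself. If $\Gamma$ is recursive, so is its inverse. Thus $\Gamma$ then preserves density, discreteness and recursive enumerability of all classes, in both directions.

**Theorem 6.1.** *Let $a\geqslant1$ and $C=C^a_\infty$. There is a recursive tree automorphism $\Gamma$ such that*

1. *$dist(\Gamma(h),h)<\infty$ for all $h\in C$,*
2. *$\Gamma(C)\in BC^a$,*
3. *$\Gamma(C)$ is not $BC^a$-complete.*

**Proof.** Informally, we wait until a candidate reduction has placed a binary cube. For large letters, which it has not yet used, we make $\Gamma$ shrink a distance $2a+1$ to $2a$. By Lemma 5.4, the candidate can escape only by expanding some distance, and this expansion is used against $\mathtt M^*$.

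*Definition of $\Gamma$.* The construction sets *traps*. A trap consists of a node $\alpha$, called its *site*, a string $\mu$, and a transposition $\pi$ of $\mathbb N$. If it is set at time $t$, it prescribes
$$\pi_{\alpha y\mu}=\pi\quad\text{for all }y\geqslant t.$$
All other $\pi_\nu$ are the identity. Different traps will have different sites. Since $y$ is the unique largest entry of $\alpha y\mu$, prescriptions never clash. A trap set at time $t$ does not affect any node handled before. Hence $\pi_\nu$ can be found by running the construction up to time $\max\nu$, and the construction itself can evaluate $\Gamma$ and $\Gamma^{-1}$ from the traps set so far.

A node $\nu$ is *active* iff $\pi_\nu$ is not the identity. It is *marked* iff it is active or a site. A trap contributes at most two marked nodes to a function, and contributes none unless its site lies on that function. Below, an *$m$-refutation* is an $(\mathtt M^*,a,m)$-refutation.

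*The runs.* Let $n=4a+2$, and take $L$ from part 1 of Lemma 5.4 for this $n$ and $d=2a$. We dovetail runs with parameters $a,\infty$, one for each $p=\langle e,i\rangle$, using a common clock. Run $p$ starts from $1^i0$ and works with $\Theta=\Theta_e$ and $E=\Gamma^{-1}\circ\Theta$. Weights refer to $E$. In a round with context $\rho$, write $f_w=\rho\widehat w0^\infty$.

After each round of stage $s$, the run applies $Test(E,\mathtt M^*,a,p+s,q)$, where $q=a+1$ for $s=0$ and $q=a$ for $s>0$.

If $s=0$ or $j$ is even, round $j$ is *ordinary*. It searches for adjacent $w,w'$ with $con(E(f_w),E(f_{w'}))\geqslant1$ and delivers them.

The other rounds are *special*. Their context is $\rho=\beta_j$, and their search proceeds through the following steps until a pair is delivered. Steps 2 and 3 are executed together, without interruption by other runs.

*Step 1.* Wait for an $\ell>|E(\rho)|$ such that $\Theta(f_w)[\ell]$ is defined for all $w\in A_2^L$, and words of distance greater than $2a$ give strings of distance at least 2. Let $P(w)=E(f_w)[\ell]$ for $w\in A_2^L$.

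*Step 2.* If $E(\rho)\sqsubseteq\nu\sqsubset P(w)$ for some $w$ and some node $\nu$ which is marked at present, deliver $(w,w)$. Otherwise, if $dist(P(w),P(w'))\geqslant2$ for some adjacent $w,w'$, deliver these.

*Step 3.* Find a frame $(u,\{i_1,\dots,i_n\})$ for $P$, with corresponding positions $z_1<\dots<z_n$.

Comment: As Step 2 delivered nothing, $P$ is non-expanding, and $P(w)$ equals $\Theta(f_w)[\ell]$ from position $|E(\rho)|$ on. Below that position neither string depends on $w$. So the frame exists by Step 1 and Lemma 5.4.

Let $u'$ result from $u$ by flipping the $2a+1$ coordinates $i_{2a+2},\dots,i_n$. For $m=1,\dots,2a+1$, write
$$P(u')[z_n]=\alpha_m\,x_m\,\mu_m,\qquad\text{where }|\alpha_m|=z_m\text{ and }x_m\in\mathbb N.$$
Set a trap with site $\alpha_m$, string $\mu_m$, and the transposition of $P(u)(z_n)$ and $P(u')(z_n)$.

Comment: These sites extend $E(\rho)$, so they are new by Step 2.

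*Step 4.* Search in $\mathbb N^L$ for either of the following.

- Adjacent $w,w'$ with $con(E(f_w),E(f_{w'}))\geqslant2$. Deliver them.
- A word $w$ such that a $(p+s)$-refutation lies on $E(f_w)$. Deliver $(w,w)$, and end the stage at once with $F=\emptyset$.

This completes the construction. However stage $s$ of run $p$ ends, $E(\sigma_{s+1})$ is a $(p+s)$-refutation. No trap is set in stage 0. Hence every site of run $p$ is a $p$-refutation.

**Claim A.** If run $p$ sets infinitely many traps, then there is a total function $h_p\notin C$ such that each initial segment of $h_p$ is extended by almost all sites of this run.

**Proof of Claim A.** In outcome 3, take $h_p=\bigcup_sE(\sigma_s)$. Refutations for all $m$ lie on it, so it is total and not in $C$. The sites of stage $s$ extend $E(\sigma_s)$.

Otherwise outcome 2 holds in a stage $s>0$, and infinitely many special rounds of this stage reach Step 4. As the stage does not end, all of these have weight at least 2. In particular they lengthen $E(\beta_j)$, so $h_p=E(g)$ is total. The sites of round $j$ extend $E(\beta_j)$. All ordinary rounds have weight at least 1. Lemma 5.2 with $r_0=2$, $r=1$ and $q=c=a$ gives $h_p\notin C$. □

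**Claim B.** Only finitely many marked nodes lie on any $h\in C$.

**Proof of Claim B.** For some $m$, no $m$-refutation lies on $h$. So all sites on $h$ belong to runs $p<m$. If infinitely many belonged to run $p$, then $h=h_p$, contrary to Claim A. □

Claim B proves assertion 1. For assertion 2, on input $\tau$ output a program which agrees with $\tau$ below $|\tau|$ and runs $\mathtt M^*(\Gamma^{-1}(\tau))$ elsewhere. By assertion 1, this machine $BC^a$-learns $\Gamma(C)$.

**Claim C.** $C\not\leqslant_a\Gamma(C)$.

**Proof of Claim C.** Assume that $\Theta=\Theta_e$ is the first operator of a reduction. Then $E$ maps $C$ into $C$. By Lemma 5.1, choose $i$ such that all functions produced by run $p=\langle e,i\rangle$ are in $C$.

*Case 1.* There are infinitely many stages. Then refutations for all $m$ lie on $E(f)\in C$, which is impossible.

*Case 2.* Stage $s$ has infinitely many rounds. Then $E(g)\in C$. For $s=0$, this contradicts Lemma 5.2 with $r_0=r=1$ and $q=a+1$. Let $s>0$. Each special round which ends by the first alternative of Step 2 puts a further marked node on $E(g)$. By Claim B, this happens finitely often. So almost all special rounds have weight at least 2, which contradicts Lemma 5.2 with $r_0=2$, $r=1$ and $q=a$.

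*Case 3.* A search in stage $s$ never terminates. All its functions $f_w$ are in $C$. By Lemma 2.1 and the injectivity of $\Gamma$, neither an ordinary search nor Step 1 can last forever. Thus the run remains in Step 4.

Consequently, $G(w)=E(f_w)$ is non-expanding on $\mathbb N^L$, and no $(p+s)$-refutation lies on any $G(w)$. By Lemma 2.1, $G$ is $2a$-injective. The frame chosen in Step 3 is also a frame for $G$, because $P(w)\sqsubset G(w)$ for binary $w$ and $G$ is non-expanding. By part 2 of Lemma 5.4, the map $\chi=\chi_{i_m}$ is injective for some $m\leqslant2a+1$.

For $x\in\mathbb N$, let
$$v=u[i_m\to x],\qquad v'=u'[i_m\to x],\qquad y=\chi(x).$$
Both $G(v)$ and $G(v')$ extend $\alpha_my$, and they differ exactly at $z_{2a+2},\dots,z_n$. The node $\alpha_my\mu_m$ equals $G(v')[z_n]$. It does not lie on $G(v)$, since $z_{2a+2}<z_n$.

We show that, for almost all $x$, this is the one and only active node which extends $\alpha_my$ and lies on either function. Such a node belongs to a trap whose site lies on the same function. There are three possibilities.

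- The site extends $\alpha_my$. As it is not a $(p+s)$-refutation, it belongs to a run with number less than $p+s$. By Claim A, each of these runs has sites extending $\alpha_my$ for finitely many $y$ only.
- The site is a proper initial segment of $\alpha_m$. There are finitely many such traps. The only candidate node of each is determined by $\alpha_m$, so it extends $\alpha_my$ for at most one $y$.
- The site is $\alpha_m$. Then the node is $\alpha_my\mu_m$, and it is active for all large $y$.

Since $\chi$ is injective, the assertion follows.

Fix such an $x$. Up to position $z_m$, the map $\Gamma$ treats $G(v)$ and $G(v')$ alike. Beyond it, the only change is that $G(v')(z_n)$ is replaced by $G(v)(z_n)$. Therefore
$$dist(\Theta(f_v),\Theta(f_{v'}))=2a,\qquad\text{whereas}\qquad dist(f_v,f_{v'})=2a+1.$$
This contradicts Lemma 2.1. □

Claim C proves assertion 3, and hence the theorem. □

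The class just constructed is nevertheless harder than every class in $BC^a$ over a finite alphabet.

**Corollary 6.1.** *For $a\geqslant1$ and $\Gamma$ as above,*
$$C^a_2<_aC^a_3<_aC^a_4<_a\cdots<_a\Gamma(C^a_\infty)<_aC^a_\infty .$$

**Proof.** The finite levels are strictly increasing by Theorem 5.2. Since $\Gamma$ maps each of them injectively into $\Gamma(C^a_\infty)$, all of them are reducible to this class by Theorem 4.1, and hence strictly so. The last inequality follows from Theorems 3.1 and 6.1. □

## 7. Conclusions

We asked whether a hardest class ever needs its anomalies and its values. For $EX^a$ it needs neither, because a convergent sequence of hypotheses can be stored with redundancy in a function of finite support [10]. In $BC^a$-learning new anomalies may appear forever. Storing them redundantly multiplies them, and Lemma 5.3 turns this into a geometric restriction on reductions. The cubes, the hierarchy of alphabets and the lower bound of a factor two all follow from that restriction.

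We also asked whether topological and algorithmic structure determines completeness. Among the classes in $BC^a[k]$, for finite $k$, it does by Theorem 4.1. For arbitrary values, Theorem 6.1 excludes every characterization by a property which is invariant under recursive homeomorphisms. This remains so if the property may also distinguish finite from infinite distances, as the characterization of $EX^*$-completeness in [10] does. We have not obtained a structural condition which is both necessary and sufficient in this case. The theorem shows that such a condition has to use finer information, for example the actual finite distances between functions.
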